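# Global Optimization of Randomly Shifted Fractional Programs: Quadratic Convergence and Optimal Iteration Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinkelbach's algorithm is analyzed for the ratio of two continuous functions on a compact set, with positive denominator, when one random constant is added to the numerator. Without any smoothness or convexity assumption, the lower and upper bounds on the global maximum converge quadratically with probability one. For normalized data with a fixed bound on the denominator, the worst-case expected number of exactly solved subproblems at noise level $\sigma$ and tolerance $\varepsilon\le\sigma$ is
$$\log_2\ln(1/\varepsilon)+(1+o(1))\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)}\qquad(\sigma\to0).$$
No error-free algorithm that learns about the problem only from these subproblems improves on this expression, even if it is randomized. Shifted 0–1 programs in $n$ variables are solved exactly in $\log_2n+O(1)$ expected iterations at a fixed noise level. For linear ratios over any family of equal-size sets, with independent coefficients uniform in an ellipse, the bound is $\log_2\ln n+O(1)$.

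**Key words.** Global optimization, fractional programming, smoothed analysis, oracle complexity.

## 1. Introduction

Let $S$ be a nonempty compact set, possibly finite, and let $f$ and $g$ be continuous on $S$ with $g>0$. After scaling we may assume that $|f|\le1$ and $1\le g\le\kappa$ for some $\kappa>1$. For a shift $t\in[-1,1]$ we consider the fractional program
$$\lambda^*=\max_{x\in S}\frac{f(x)+t}{g(x)}.\tag{P}$$
The constant $t$ may represent a fixed charge or a risk-free return. The method of Dinkelbach (1967) solves (P) through a sequence of global optimization problems
$$M(\lambda)=\max_{x\in S}\,(f(x)-\lambda g(x)).\tag{GP}$$
Each of these may be NP-hard, so the number of *calls* to (GP) is the main concern.

In practice very few calls are needed (see Ibaraki, 1983), but the general theory gives much weaker guarantees. Schaible (1976) proved superlinear convergence, and obtained a quadratic rate under additional regularity. For fixed $\kappa$, the estimates surveyed by Radzik (1998) give $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ calls for tolerance $\varepsilon$. For linear 0–1 programs in $n$ variables, Wang *et al.* (2006) proved a bound of $O(n^2\log n)$, and Dadush *et al.* (2020) obtained $O(n\log n)$ for a modified method.

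Pardalos and Phillips (1991) added a sequence of upper bounds, so that the error can be measured at every step. Their rate for these bounds involves $\max|M''|$, and the accelerations of Chen *et al.* (2025) also assume derivatives of $M$. However, $M$ is the value function of a global optimization problem. It has a corner wherever the denominator of the maximizer jumps, even if $f$ and $g$ are quadratic.

We show that randomness in the single number $t$ replaces all regularity assumptions. As in the smoothed analysis of Spielman and Teng (2004), an adversary first chooses $S$, $f$ and $g$. Then $t$ is drawn from a density on $[-1,1]$ bounded by $1/\sigma$, where $0<\sigma\le1$. The results are as follows.

1. The gap between the two bounds tends to zero quadratically for almost every $t$ (Theorem 1).
2. For fixed $\kappa$ and $\varepsilon\le\sigma$, the unmodified Dinkelbach algorithm makes at most
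$$\log_2\ln\frac1\varepsilon+(1+o(1))\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)}\tag{1}$$
expected calls, where $o(1)\to0$ as $\sigma\to0$, uniformly in $\varepsilon$ (Theorem 2).
3. For $t$ uniform on $[0,\sigma]$, expression (1) is also a lower bound for every error-free algorithm that sees the problem only through (GP). Moreover, no such algorithm guarantees an order above two for almost every shift (Theorem 4).
4. If $S\subseteq\{0,1\}^n$, then for arbitrary $f$ and $g$ the algorithm terminates exactly after $\log_2n+O(\ln(2\kappa/\sigma))$ expected calls (Theorem 3). Without the shift it can visit all $2^n$ points.
5. For linear ratios over any family of equal-size sets, such as spanning trees, assignments or tours, independent elliptically symmetric coefficients give $\log_2\ln n+O(1)$ expected calls. Here $\kappa$ and the density bound are fixed, and the estimate is sharp (Theorem 6).

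These results concern the perturbed or random problem. They count subproblems and do not bound the time spent on each.

Several earlier works are related. Novak *et al.* (1995) obtained doubly logarithmic average complexity for root finding when the entire function is random and smooth. Drusvyatskiy and Lewis (2011) used second differentiability almost everywhere to prove generic nondegeneracy in convex optimization. Cortild and Cartis (2026) recover nondegenerate rates for classical optimization methods by perturbation. Beier and Vöcking (2006) analyze 0–1 problems with independently perturbed coefficients, and we use their isolation argument in Section 6.

As for lower bounds, the deterministic minimax rates of the unperturbed problem are treated in the preprint arXiv:2612.46638. The second term of (1) is a worst-case cost of this kind, incurred down to the noise level. The new point is that the remaining cost is only the first term, with coefficient exactly one. Hiding a perturbation away from earlier evaluation points is a classical device (Brent *et al.*, 1973). Here the hard function must also be fixed before the shift is drawn.

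## 2. Problem Formulation and Basic Estimates

The function $M$ is convex and does not depend on $t$. If $x$ solves (GP) at $\lambda$, then $-g(x)$ is a subgradient of $M$ at $\lambda$. Thus all slopes of $M$ lie in $[-\kappa,-1]$, and $\lambda^*$ is the unique zero of $M+t$. The algorithm is as follows.

**Bracket**$(S,f,g,t,\varepsilon)$:

1. Choose $x_0\in S$ and $\gamma_{-1}\ge\lambda^*$. Put $\lambda_0:=(f(x_0)+t)/g(x_0)$ and $k:=0$.
2. Find a solution $x_{k+1}$ of (GP) at $\lambda_k$. Put $g_k:=g(x_{k+1})$ and $h_k:=M(\lambda_k)+t$. If $h_k\le\varepsilon$, return $\lambda_k$.
3. (Optional.) Let $\gamma_k$ be the zero of the chord of $M+t$ between $\lambda_k$ and $\gamma_{k-1}$.
4. Put $\lambda_{k+1}:=(f(x_{k+1})+t)/g_k=\lambda_k+h_k/g_k$, increase $k$, and return to step 2.

Step 3 is the upper bound of Pardalos and Phillips, and costs a second call. Without it we have Dinkelbach's algorithm. Let $N(\varepsilon)$ be the number of executions of step 2, so that $N(0)$ refers to exact termination. Our estimates for the algorithm hold for every starting point and every choice among tied maximizers. In statements about rates we ignore the stopping test, and put $\gamma_k=\lambda^*$ if $\lambda_k=\lambda^*$.

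Write $d_k=\lambda^*-\lambda_k$ and $u_k=\gamma_k-\lambda^*$. Convexity and the slope bounds give
$$0\le d_k\le\gamma_k-\lambda_k\le h_k\le\kappa d_k.\tag{2}$$
In particular, the stopping test certifies an error of at most $\varepsilon$. We shall need the following known worst-case estimate.

LEMMA 1 (cf. Radzik, 1998). *For $k\ge1$, $h_k\le4\kappa\,(\ln\kappa/k)^k$.*

*Proof.* Assume $h_k>0$, so that the earlier $h_i$ are also positive. Evaluating the objective at $\lambda_i$ on the point $x_{i+2}$ gives $h_i\ge h_{i+1}+h_ig_{i+1}/g_i$. Hence
$$h_{i+1}/h_i\le1-g_{i+1}/g_i\le\ln(g_i/g_{i+1})\qquad(i<k).$$
These $k$ logarithms sum to at most $\ln\kappa$. Apply the arithmetic–geometric mean inequality and $h_0\le\kappa d_0\le4\kappa$. □

Although $M''$ need not exist as a function, it always exists as a nonnegative measure $\mu$, given by
$$\mu([a,b])=M'_+(b)-M'_-(a),\qquad\mu(\mathbf R)\le\kappa-1.$$
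In place of $\max|M''|$ we use the Hardy–Littlewood maximal function
$$K(\lambda)=\sup\{\mu(I)/|I|:\ I\text{ a bounded open interval containing }\lambda\},$$
where $|\cdot|$ denotes Lebesgue measure. Put $K^*=K(\lambda^*)$. If $K^*$ is finite, then
$$\mu([a,b])\le K^*(b-a)\quad\text{whenever }a\le\lambda^*\le b.\tag{3}$$

LEMMA 2. *Let $t$ have density at most $1/\sigma$, and let $B\subset\mathbf R$ be a fixed set of at most $V$ points. For all $s,\delta>0$,*
$$\Pr(K^*>s)\le\frac{2\kappa^2}{\sigma s},\qquad
\Pr(\operatorname{dist}(\lambda^*,B)\le\delta)\le\frac{2\kappa V\delta}{\sigma}.\tag{4}$$

*Proof.* Since $t=-M(\lambda^*)$ and $M$ is $\kappa$-Lipschitz, $\Pr(\lambda^*\in E)\le\kappa|E|/\sigma$ for every Borel set $E$. This proves the second estimate.

For the first we recall the weak type inequality. A compact subset of the open set $\{K>s\}$ is covered by finitely many open intervals with $\mu(I)>s|I|$. In a minimal subcover no point belongs to three intervals. Hence $|\{K>s\}|\le2\mu(\mathbf R)/s\le2\kappa/s$. □

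## 3. Lower Bounds, Upper Bounds and Convergence Rates

THEOREM 1. *For every $S$, $f$ and $g$ as in (P), $K^*$ is finite for almost every $t\in[-1,1]$. For each such $t$, both sequences of bounds converge to $\lambda^*$, and for all $k\ge0$,*
$$d_{k+1}\le K^*d_k^2,\qquad u_k\le K^*d_ku_{k-1},\qquad
\gamma_{k+1}-\lambda_{k+1}\le\kappa K^*(\gamma_k-\lambda_k)^2.$$

*Proof.* Finiteness follows from Lemma 2 with $t$ uniform on $[-1,1]$. Convergence follows from Lemma 1 and (2).

Let $x^*$ solve (P), and put $g^*=g(x^*)$. Evaluating the objective at $\lambda_k$ on $x^*$ gives $h_k\ge g^*d_k$. By (3),
$$d_{k+1}=d_k-\frac{h_k}{g_k}\le d_k\frac{g_k-g^*}{g_k}\le d_k\,\mu([\lambda_k,\lambda^*])\le K^*d_k^2.$$

For the upper bounds, put $d=d_k$ and $u=u_{k-1}$. If either is zero, then $u_k=0$. Otherwise let $-s_-$ and $-s_+$ be the mean slopes of $M$ on $[\lambda^*-d,\lambda^*]$ and $[\lambda^*,\lambda^*+u]$. Solving for the zero of the chord gives
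$$u_k=\frac{du\,(s_--s_+)}{ds_-+us_+}.$$
Here $s_\pm\ge1$, and $s_--s_+\le K^*(d+u)$ by (3). Thus $u_k\le K^*du$. The last inequality of the theorem follows from the first and (2). □

The middle inequality has the form used by Pardalos and Phillips. It now holds for almost every shift with no differentiability assumption.

## 4. Expected Iteration Counts

Let $W=W(\sigma,\kappa)$ be the least integer $j\ge2\ln\kappa$ such that
$$(j/\ln\kappa)^j\ge22\kappa^3/\sigma.$$
We always have $W\le\lceil\ln(22\kappa^3/\sigma)\rceil$. For fixed $\kappa$,
$$W=(1+o(1))\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)}\qquad(\sigma\to0).$$

THEOREM 2. *If $t$ has density at most $1/\sigma$ and $0<\varepsilon\le1/e$, then*
$$\mathbf E\,N(\varepsilon)\le\log_2\ln(\kappa/\varepsilon)+W+4.$$

*Proof.* Put $\bar K=\max(K^*,1)$, and let $J$ be the least $j\ge1$ with $4\kappa\bar K(\ln\kappa/j)^j\le1/e$. Lemma 1 gives $\bar Kd_J\le1/e$. By Theorem 1, $\bar Kd_{k+1}\le(\bar Kd_k)^2$, so
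$$d_{J+i}\le\exp(-2^i)\qquad(i\ge0).\tag{5}$$
By (2), it follows that $N(\varepsilon)\le1+J+\lceil\log_2\ln(\kappa/\varepsilon)\rceil$.

The first estimate in (4) also holds for $\bar K$, because its right side exceeds one when $s<1$. Since $8e<22$, for $j\ge W$ we obtain
$$\Pr(J>j)\le\frac{22\kappa^3}{\sigma}\left(\frac{\ln\kappa}{j}\right)^j\le2^{-(j-W)}.$$
Hence $\mathbf EJ\le W+2$. □

This proves the upper estimate (1). The same argument yields exact termination.

THEOREM 3. *Let $t$ have density at most $1/\sigma$, and let $B$ be a fixed set of at most $V$ real numbers, $V\ge1$. Let $T$ be the first $k$ for which $[\lambda_k,\lambda^*]$ does not meet $B$. Then*
$$\mathbf E\,T\le\log_2\ln(3\kappa V/\sigma)+W+5.$$
*If $M$ is piecewise linear with at most $V$ pieces, in particular if $S$ has at most $V$ points, then*
$$\mathbf E\,N(0)\le\log_2\ln(3\kappa V/\sigma)+W+7.$$

*Proof.* Let $I$ be the least $i\ge0$ with $\exp(-2^i)<\operatorname{dist}(\lambda^*,B)$. By (5), $T\le J+I$. Put $D=\ln(3\kappa V/\sigma)\ge1$ and $i_0=\lceil\log_2D\rceil$. By (4),
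$$\Pr(I>i_0+l)\le\exp(D-2^lD)\le\exp(1-2^l)\qquad(l\ge0).$$
These bounds sum to less than two. Thus $\mathbf EI\le\log_2D+3$, which proves the first assertion.

For the second, let $B$ be the set of breakpoints of $M$. Then $M$ is affine on a neighborhood of $[\lambda_T,\lambda^*]$. Hence $\lambda_{T+1}=\lambda^*$ and $N(0)\le T+2$. □

Taking $V=2^n$ gives the bound for 0–1 programs stated in the introduction.

The shift is essential here. Take $V$ points with strictly decreasing denominators in $[1,\kappa]$ and increasing ratios $r_1<\dots<r_V$. If the gaps $r_{i+1}-r_i$ shrink fast enough, the subproblem at $r_i$ selects point $i+1$. The unperturbed algorithm then visits every point.

## 5. Optimality of the Rates

Fix $\kappa>1$. The hard instances are linear ratios in the plane: $S\subseteq[1,\kappa]\times[-1,1]$, and $g$ and $f$ are the two coordinates. A family of lines $\lambda\mapsto f-\lambda g$ defines such an instance by taking the convex hull of the points $(g,f)$. The function $M$ is then the upper envelope of the lines.

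A *parametric algorithm* knows $t$, $\sigma$, $\kappa$ and $\varepsilon$, but learns about $S$ only by choosing values $\lambda$ and receiving a maximizer of (GP). Ties are resolved in favor of the smallest denominator. The algorithm may use random choices and arbitrary measurable computations.

THEOREM 4. *There is $\sigma_0=\sigma_0(\kappa)>0$ with the following properties.*

(a) *Let $0<\varepsilon\le\sigma\le\sigma_0$, and let $t$ be uniform on $[0,\sigma]$. Consider any parametric algorithm that always returns $\lambda^*$ to within $\varepsilon$. There is a polygon $S$, independent of $t$ and with at most $1/\varepsilon$ vertices, on which its expected number of calls is at least*
$$\log_2\ln\frac1\varepsilon+(1-o(1))\frac{\ln(1/\sigma)}{\ln\ln(1/\sigma)}.$$
*The term $o(1)$ depends only on $\sigma$ and $\kappa$, and tends to zero with $\sigma$.*

(b) *Consider any parametric algorithm that produces an estimate $\hat\lambda_k$ after $k$ calls. There is a compact convex $S$ such that, for almost every $t\in[0,\sigma_0]$, almost surely*
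$$|\hat\lambda_k-\lambda^*|\ge\exp(-k^32^k)\quad\text{for all large }k.$$

Part (b) excludes every order greater than two. With $\varepsilon=1/V\le\sigma$, part (a) also matches the exact termination bound of Theorem 3.

We first construct a convex function whose curvature is unpredictable at every scale. Let $\Phi_0(z)=z^2/20$ on $[-5,5]$, continued by its tangents outside that interval. Let $\beta(z)=\max(1-z^2,0)^3$. Then $|\beta'|\le2$ and $|\beta''|\le6$, and $\beta\ge0.4$ on $[-\frac12,\frac12]$. With independent $\xi_{ji}$ uniform on $[-1,1]$, put
$$\Phi(z)=\Phi_0(z)+\frac1{200}\sum_{j\ge1}\ \sum_{|i|\le4\cdot2^j}\xi_{ji}\,j^{-2}4^{-j}\beta(2^jz-i).$$
At each point at most two terms of each level $j$ are nonzero, and all terms are supported inside $(-5,5)$. The second derivative of the perturbation is at most $\frac{12}{200}\sum j^{-2}<\frac1{10}$ in absolute value. Therefore $\Phi$ is convex, and strictly convex on $[-5,5]$. Also $|\Phi'|\le1$ and $|\Phi-\Phi_0|\le1/200$.

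For $0<\eta\le\frac12$, let $A(z)=-z+\eta\Phi(z)$. This function is 2-Lipschitz. Since $0\le\Phi_0(z)\le|z|/2$,
$$|A(z)+s|>1\quad\text{for }|z|\ge4,\ 0\le s\le1.\tag{6}$$

LEMMA 3. *Fix $s\in[0,1]$ and $\tau\in[0,\frac18]$. Suppose that points $z_1,z_2,\dots$ are chosen adaptively, and that choosing $z_i$ reveals $A$ and $A'$ on $[z_i-\tau,z_i+\tau]$. Put*
$$w_k=\min\{1,|A(z_1)+s|,\dots,|A(z_k)+s|\},\qquad Y_k=-\ln\max(w_k,8\tau).$$
*Then $\mathbf EY_k\le C\,2^k\ln(1/\eta)$ for an absolute constant $C$.*

*Proof.* We reveal more, namely every $\xi_{ji}$ whose term has support meeting one of the revealed intervals. Given this history, the other coefficients remain independent and uniform.

If $w_k\le8\tau$, then $Y_{k+1}=Y_k$. Assume now that $w=w_k>8\tau$, and let $z=z_{k+1}$. If $|z|\ge4$, or if $z$ is within $w/4$ of an earlier point, then $w_{k+1}\ge w/2$.

In the remaining case, choose $j$ with $w/32<2^{-j}\le w/16$, and let $i$ be an integer nearest to $2^jz$. The support of term $(j,i)$ lies within $3w/32$ of $z$. Every revealed interval is farther than $w/8$ from $z$, so $\xi_{ji}$ is unrevealed. Its multiplier in $A(z)$ is at least
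$$a=\eta j^{-2}4^{-j}/500\le w.$$
Consequently, the conditional probability that $|A(z)+s|\le v$ is at most $v/a$, for every $v>0$. Integrating this tail shows that the conditional expectation of $Y_{k+1}$ is at most $\ln(1/a)+1$.

We have $2^j<32e^{Y_k}$ and $j\le5(1+Y_k)$. In every case, therefore,
$$\mathbf E(Y_{k+1}\mid\text{history})\le2Y_k+2\ln(1+Y_k)+b,$$
where $b=\ln(1/\eta)+C_0$ and $C_0\ge1$ is absolute. By Jensen's inequality, $y_k=\mathbf EY_k$ satisfies the same recursion, with $y_0=0$. The bound $\ln(1+y)\le y$ first gives $y_k\le b4^k$. Substituting this in the logarithm gives $y_{k+1}\le2y_k+3b+3k$. Hence $y_k\le(3b+3)2^k$. □

*Proof of Theorem 4.* Put $\bar g=(\kappa+1)/2$ and $\theta=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$, so that $\bar g(1\pm\theta)\in[1,\kappa]$.

*Part* (b). Take $\eta=\theta$ and $M(\lambda)=\bar g\sigma_0A(\lambda/\sigma_0)$. For small $\sigma_0$ its tangent lines define an admissible $S$. Fix $t$, and apply Lemma 3 with $\tau=0$ and $s=t/(\bar g\sigma_0)$, treating $\hat\lambda_k$ as call $k+1$. Markov's inequality gives
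$$\Pr\left(|\hat\lambda_k-\lambda^*|<\tfrac{\sigma_0}{2}\exp(-k^22^k)\right)=O(k^{-2}).$$
By the Borel–Cantelli lemma and Fubini's theorem, almost every realization of $\Phi$ has the required property.

*Part* (a). The idea is to hide a small copy of $A$ inside a nested sequence of corners. Put
$$L=\ln\frac1\sigma,\quad R=\left\lfloor\frac L{\ln L}\right\rfloor-1,\quad\eta=\frac\theta{R+1},\quad\ell_i=\sigma L^{R-i},\quad\tau=\frac1{\lceil\sigma/\varepsilon\rceil}.$$
Then $\ell_0\le1/L$ and $\varepsilon/(2\sigma)\le\tau\le\varepsilon/\sigma$.

Let $A^\tau$ be the upper envelope of the tangents of $A$ at the multiples of $\tau$ in $[-5,5]$. We have $A-\tau\le A^\tau\le A$. The lines of $A^\tau$ that are active at $z$ are determined by $A$ and $A'$ on $[z-\tau,z+\tau]$.

Let $c_0=0$, and let the increments $c_{i+1}-c_i$ be uniform on $[0,\ell_i]$, independent of each other and of $\Phi$. Thus $0\le c_j-c_i\le2\ell_i$ for $i<j\le R$. Define
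$$m_i(\lambda)=c_i-\lambda+(R+1-i)\eta|\lambda-c_i|-10\ell_i\qquad(0\le i<R),$$
$$m_R(\lambda)=\sigma A^\tau\!\left(\frac{\lambda-c_R}{\sigma}\right),\qquad M=\bar g\max_{0\le i\le R}m_i.$$
There are $2R+10/\tau+1$ lines in this description. Their slopes lie in $[-\kappa,-1]$, and their intercepts are $O(\kappa\ell_0)$. For small $\sigma$ they define an admissible polygon with at most $1/\varepsilon$ vertices.

For $j>i$ we have $m_j(\lambda)\le c_j-\lambda+(R-i)\eta|\lambda-c_j|+\sigma$, and hence
$$m_j(\lambda)\le m_i(\lambda)-\eta|\lambda-c_i|+14\ell_i.\tag{7}$$
Say that $\lambda$ *hits* $c_i$ if $|\lambda-c_i|\le14\ell_i/\eta$, and that $\lambda$ is *deep* if it hits all of $c_0,\dots,c_{R-1}$. By (7), the answer to a call that misses some $c_i$ with $i<R$ depends only on $c_0,\dots,c_i$.

If $|\lambda-c_R|\le4\sigma$ and $i<R$, then
$$m_i(\lambda)\le c_R-\lambda-7\ell_i<c_R-\lambda-2\sigma\le m_R(\lambda).$$
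Put $s=t/(\bar g\sigma)$. By (6), the zero $z^*$ of $A^\tau+s$ satisfies $|z^*|<4$. It follows that $\lambda^*=c_R+\sigma z^*$.

Regard the output $\hat\lambda=c_R+\sigma\hat z$ as one extra call. It is deep, since $|\hat\lambda-c_i|\le7\ell_i$, and it satisfies
$$|A(\hat z)+s|\le\tau+2\varepsilon/\sigma\le8\tau.\tag{8}$$
Fix $t$ and the random choices of the algorithm. We count two disjoint sets of calls.

*Calls that are not deep.* Maintain an index $p$, initially zero, such that $c_0,\dots,c_p$ have been revealed. At each call, as long as $p<R$ and the call hits $c_p$, increase $p$ and reveal the new $c_p$. Until $p$ reaches $R$, all answers depend only on revealed values.

A newly revealed $c_p$ with $p<R$ is uniform on an interval of length $\ell_{p-1}$. The current call therefore hits it with conditional probability at most
$$q=\frac{28\ell_p}{\eta\ell_{p-1}}=\frac{28}{\eta L}=O\!\left(\frac1{\ln L}\right).$$
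Each of the $R$ increases of $p$ is either the first increase of its call or follows such a hit. Hence at least $(1-q)R$ calls are needed in expectation to reach $p=R$. A deep call takes $p$ to $R$ at once. So the expected number of calls that are not deep is at least $(1-q)R-1$.

*Deep calls.* Let $U$ be their number, and suppose first that $\varepsilon\le\sigma^3$. Condition on all the $c_i$. Only deep calls then require information about $\Phi$, and each is answered by one observation of the kind allowed in Lemma 3. By (8) and Markov's inequality,
$$\Pr(U\le k)\le\frac{2^k}{X},\qquad X=\frac{\ln(1/(8\tau))}{C\ln(1/\eta)}.$$
Summing $\Pr(U>k)$ over $0\le k\le\log_2X$ gives $\mathbf EU\ge\log_2X-2$. For small $\sigma$ we have $\ln(1/(8\tau))\ge\frac12\ln(1/\varepsilon)$, so
$$\mathbf EU\ge\log_2\ln(1/\varepsilon)-O(\ln L).$$
If $\varepsilon>\sigma^3$, this last inequality holds trivially.

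Adding the two counts and removing the extra call gives $\log_2\ln(1/\varepsilon)+(1-o(1))R$. Finally, average over $t$ and the choices of the algorithm. The random polygon is independent of both, so some fixed realization satisfies the stated bound. □

## 6. Special Cases

**Linear and quadratic ratios.** Let $S\subset\mathbf R^n$ be a polytope given by $m$ inequalities. If $f$ and $g$ are affine, then $M$ has at most $m^n$ pieces. Theorem 3 gives exact termination in
$$\log_2(n\ln m)+O(\ln(2\kappa/\sigma))\tag{9}$$
expected calls. For quadratic data the iteration need not terminate, but it finds an optimal face equally quickly.

THEOREM 5. *Let $f$ and $g$ be quadratic, of any definiteness, and let $t$ have density at most $1/\sigma$. There is an index $T$, with expectation bounded as in (9), such that the following holds for every $k\ge T$. If $F$ is the smallest face of $S$ containing $x_{k+1}$, then the relative interior of $F$ contains a solution of (P), and*
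$$\lambda^*=\min\{\lambda:\ f+t-\lambda g\le0\text{ on the affine hull of }F\}.\tag{10}$$

The condition in (10) is semidefiniteness of a matrix pencil, so it involves no further global optimization.

*Proof.* For a face $F$, let $\Gamma_F$ be the set of pairs $(\lambda,f(x)-\lambda g(x))$ with $x$ in the relative interior of $F$. We use the quantifier elimination bound of Basu *et al.* (1996). With a bounded number of free variables, eliminating one block of $n$ variables from $p$ polynomials of degree at most $d\ge2$ produces $(pd)^{O(n)}$ polynomials of degree $d^{O(n)}$. Thus $\Gamma_F$ is described by $m^{O(n)}$ polynomials of degree $2^{O(n)}$. There are $m^{O(n)}$ faces.

Let $\Lambda_F$ be the set of $\lambda$ for which the relative interior of $F$ contains a solution of (GP). This means that some $(\lambda,v)\in\Gamma_F$ has $v\ge v'$ for all $(\lambda,v')\in\bigcup_{F'}\Gamma_{F'}$. Eliminating $v'$ and $v$ shows that the sets $\Lambda_F$ have $m^{O(n)}$ boundary points in total. Apply Theorem 3 to this set of points.

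For $k\ge T$, the membership $\lambda_k\in\Lambda_F$ implies $\lambda^*\in\Lambda_F$. The quadratic $f+t-\lambda^*g$ then has a local maximum of value zero on the affine hull of $F$, at a solution $x^*$ of (P). A local maximum of a quadratic on an affine space is global. For $\lambda<\lambda^*$, the function $f+t-\lambda g$ is positive at $x^*$. This proves (10). □

**Approximate subproblems.** Indefinite subproblems are usually solved only to a tolerance, and the quadratic recursion is stable under such errors. Suppose $K^*<\infty$ and $x$ solves (GP) at $\lambda^*-d$ to within $\delta$. Put $D=\lambda^*g(x)-f(x)-t$. By (3), $M(\lambda^*-y)+t\le g^*y+K^*y^2/2$. Taking $y=2d$ gives
$$D\ge2d\,(g(x)-g^*)-2K^*d^2.$$
Comparison with $x^*$ gives $d\,(g(x)-g^*)\ge D-\delta$. Hence the next error, $D/g(x)$, is at most $2K^*d^2+2\delta$.

**Random combinatorial ratios.** We finally consider a model with no added shift. Let $S\subseteq\{0,1\}^n$ be any family whose members all have exactly $r\ge1$ ones, and maximize $a^Tx/b^Tx$ over $S$. Suppose that
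$$(b_j,a_j)=p+Gz_j\qquad(j=1,\dots,n),$$
where $p\in\mathbf R^2$ and $G$ is a nonsingular $2\times2$ matrix. The $z_j$ are independent, with rotation-invariant densities that are bounded by $\phi$ and supported on the unit disc. Assume that the image of this disc lies in the strip $1\le b\le\kappa$. Uniform distributions on ellipses and elliptically truncated normal distributions are examples.

THEOREM 6. *In this model, for every such family $S$,*
$$\mathbf E\,N(0)\le\log_2\ln(2+n\phi)+O_\kappa(1).$$
*For even $n$ there are examples with $\kappa=3$ and $\phi=1/\pi$ in which $\mathbf EN(0)\ge\log_2\ln n-O(1)$.*

*Proof.* Put $v(x)=(b^Tx,a^Tx)$. The point $x_{k+1}$ maximizes $\det(v(x_k),v(x))$, and the algorithm stops when this maximum is zero. The run is therefore unchanged by a linear map of positive determinant that keeps the denominators positive.

Let $z(x)=r^{-1}\sum_jx_jz_j$, with coordinates $z'(x)$ and $z''(x)$. Using such a map, together with the orthogonal invariance of the $z_j$, we may assume that
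$$g(x)=\frac{1+\rho z'(x)}{1-\rho},\qquad f(x)=z''(x),\qquad t=0.$$
Here $\rho=1/\|G^{-1}p\|$, and the strip condition gives $\rho\le(\kappa-1)/(\kappa+1)$. These data satisfy the normalization of (P).

Let $Z$ be the convex hull of the points $z(x)$. Denote its number of vertices by $V$, and its support function, as a function of angle, by $H$. Then $|H|\le1$ and $H$ is 1-Lipschitz. Rotating all the $z_j$ through an independent uniform angle $\omega$ does not change their joint law. We condition on $Z$ and use only the randomness of $\omega$.

Put $\psi(\lambda)=\arctan(\rho\lambda/(1-\rho))$, which is increasing and $\kappa$-Lipschitz. For the rotated instance,
$$M(\lambda)=\frac{H(\pi/2+\psi(\lambda)-\omega)}{\cos\psi(\lambda)}-\frac{\tan\psi(\lambda)}\rho.$$
With $\vartheta=\pi/2+\psi(\lambda^*)-\omega$, the equation $M(\lambda^*)=0$ becomes
$$\omega=\pi/2+\arcsin(\rho H(\vartheta))-\vartheta\pmod{2\pi}.$$
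The right side is $O_\kappa(1)$-Lipschitz in $\vartheta$. Since $\omega$ is uniform, $\vartheta$ has density $O_\kappa(1)$.

Let $\nu$ be the measure on the circle that places the length of each edge of $Z$ at its outer normal. Its total mass is at most $2\pi$. Each breakpoint of $M$ corresponds to an edge, and the slope jumps there by at most $\kappa$ times the edge length. Hence $K^*$ is at most $\kappa^2$ times the maximal function of $\nu$ at $\vartheta$. Also, a breakpoint within $\delta$ of $\lambda^*$ requires an edge normal within $\kappa\delta$ of $\vartheta$.

The argument of Lemma 2, applied on the circle, now gives both estimates (4), with $B$ the set of breakpoints and $\sigma$ a constant depending only on $\kappa$. The proofs in Section 4 use randomness only through (4). Therefore
$$\mathbf E(N(0)\mid Z)\le\log_2\ln(3V)+O_\kappa(1).\tag{11}$$

It remains to bound $V$. Fix a direction, and let $y_j$ be the component of $z_j$ along it. The $y_j$ are independent with densities at most $2\phi$. For each coordinate that is not constant on $S$, let $\Delta_j$ be the best value of $y^Tx$ with $x_j=1$ minus the best value with $x_j=0$. Then $\Delta_j-y_j$ does not depend on $y_j$, so $\Pr(|\Delta_j|\le s)\le4\phi s$. The gap between the best and second best solutions is $\min_j|\Delta_j|$.

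Turning the direction by $\delta$ changes the difference between the values of two solutions by at most $n\delta$. It thus changes the maximizer with probability at most $4\phi n^2\delta$. Summing over $2\pi/\delta$ equally spaced directions and letting $\delta\to0$, Fatou's lemma gives $\mathbf EV\le1+8\pi\phi n^2$. Jensen's inequality in (11) proves the upper estimate.

For sharpness, divide the coordinates into pairs, and let $S$ select one coordinate from each pair. Let the $z_j$ be uniform on the disc, put $f=z''$ and $g=2+z'$, and fix $x_0$ in advance. Then
$$\mathbf EM(\lambda)=\alpha\sqrt{1+\lambda^2}-2\lambda$$
for a constant $\alpha\in(0,1)$. Put $\zeta=n^{-1/3}$. Hoeffding's inequality on a grid shows that, with probability $1-O(1/n)$, both $|\lambda_0|\le\zeta$ and $|M-\mathbf EM|\le\zeta$ on $[-1,1]$. On this event, for large $n$, $d_0$ is bounded below by a positive constant. The subgradient inequality at $\lambda_k$ gives
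$$g_kd_{k+1}=g_kd_k-h_k\ge M(\lambda_k)-2M\!\left(\frac{\lambda_k+\lambda^*}2\right)+M(\lambda^*)\ge c\,d_k^2-4\zeta$$
for an absolute constant $c>0$. Thus $d_{k+1}\ge c\,d_k^2/6$ as long as $d_k^2\ge8\zeta/c$. At least $\log_2\ln n-O(1)$ iterations are therefore needed. □
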